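# Solving the Conjugation Equation for Exponential Family Latent Variable Models with Free Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian updating in a latent variable model reduces to vector addition when its priors and posteriors lie in one exponential family. Sokoloski's Conjugation Theorem reduces this property to a functional equation on the log-partition function of the likelihood, but does not determine the solutions. We solve the equation for every model whose observable biases are free parameters. The observable exponential family, the latent space and the set of permitted interactions are arbitrary. Every solution is the sum of a finite mixture term, one of finitely many fixed templates, and a term along which the log-partition function is polynomial, and each of the three is needed. It follows that mixtures and linear Gaussian couplings are the only interactions that can be learned continuously while a fixed prior family stays conjugate. The proof rests on a structure theorem for translation-invariant function spaces whose restriction to a given set is finite-dimensional.

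## 1. Introduction

A latent variable model (LVM) explains an observation $X$ through an unobserved variable $Z$. Inference turns a prior over $Z$ into a posterior, and learning moves the likelihood of $X$ given $Z$ through a set of candidates. For inference to keep a closed form throughout learning, we would like one finite-dimensional family of priors to be conjugate to all of these candidates.

The classical theory constructs conjugate priors for a given exponential family [5, 7]. Bar-Lev, Enis and Letac [6] study the dual question of which sampling models admit a given exponential family of priors, and Orbanz [14] shows, under regularity conditions, that closed-form updates force an exponential family likelihood. The closest work to ours is that of Sokoloski [16], who develops conjugacy for the LVMs known as exponential family harmoniums [18]. The main result there, the Conjugation Theorem, says that a likelihood has a given conjugate family exactly when its natural parameters and its log-partition function are both affine in the latent sufficient statistic. Mixture models, linear Gaussian models and Gaussian-Boltzmann machines pass this test [16], and so do hierarchical mixtures of Gaussians [17]. To our knowledge, it has remained open what else passes it.

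In this paper we give a complete answer for models whose observable biases are free to vary, as they are in standard training algorithms. We replace the implicit constraint of the Conjugation Theorem with a normal form that is necessary and sufficient. The latent space needs no topology, and the set of interactions may be linear, curved or discrete.

The normal form yields converses to the known constructions. For categorical, von Mises, gamma or Dirichlet observations, only finite mixtures are conjugate. For normal observations, the covariance can depend on the latent variable only through a finite partition. For Poisson populations, the tuning curves come from a finite list, up to piecewise constant gains. The classification also includes lattice models with integer interactions, which are neither mixtures nor Gaussian.

Our main tool concerns translates of functions. It is classical that a continuous function whose translates span a finite-dimensional space is an exponential polynomial [4, 11], and Montel-type theorems reach this conclusion from recurrences along the generators of a dense subgroup [2, 3]. In an LVM the translations range over the values of a sufficient statistic, which need have neither interior nor additive structure. We show that the additive structure can be recovered from finite-dimensionality alone.

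## 2. Background

In this section we fix notation and recall the Conjugation Theorem. The latent space $\mathcal Z$ is any nonempty measurable space. As in [16], densities are everywhere-defined functions, and identities between them hold pointwise. We write $T_v$ for translation, $(T_vu)(\theta)=u(\theta+v)$. Appendix A states the classical results that we use, and Appendix B contains the longer proofs.

### 2.1 Exponential Family Likelihoods

Let $\mathcal M_X$ be an exponential family with base measure $\mu_X$, sufficient statistic $s_X\colon\mathcal X\to\mathbb R^n$, and log-partition function
$$\psi(\theta)=\log\int e^{s_X(x)\cdot\theta}\,d\mu_X(x).$$
We take $s_X$ to be minimal, so that no nontrivial linear combination of its components is almost everywhere constant. The parameter space $\Omega$ is the interior of $\{\psi<\infty\}$, assumed nonempty. It is convex, and $\psi$ is real analytic and strictly convex on it.

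We identify a *likelihood* with the measurable function $\phi\colon\mathcal Z\to\Omega$ that gives its natural parameters,
$$f_\phi(x\mid z)=e^{s_X(x)\cdot\phi(z)-\psi(\phi(z))}.$$
A *model* $\mathcal F$ is any nonempty set of likelihoods. A finite-dimensional exponential family $\mathcal M_Z$ is a *conjugate prior family* for $\mathcal F$ if the posterior lies in $\mathcal M_Z$ for every prior in $\mathcal M_Z$, every $\phi\in\mathcal F$ and every observation.

### 2.2 The Conjugation Equation

Let $\mathcal M_Z$ have sufficient statistic $s_Z\colon\mathcal Z\to\mathbb R^d$. The criterion of the Conjugation Theorem [16] is that $\phi=\theta+Ws_Z$, where the *biases* $\theta$ and the *interactions* $W$ solve the *conjugation equation*
$$\psi(\theta+Ws_Z(z))=\rho\cdot s_Z(z)+\chi,\qquad z\in\mathcal Z,\tag{2.1}$$
for some $\rho$ and $\chi$. We use the following version of it.

**Lemma 2.1.** *A model $\mathcal F$ has a conjugate prior family if and only if the constants, the components of $\phi$, and the functions $\psi\circ\phi$, for $\phi\in\mathcal F$, span a finite-dimensional space.*

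*Proof.* If $\mathcal M_Z$ is conjugate, dividing a posterior by its prior shows that $s_X(x)\cdot\phi-\psi\circ\phi$ is affine in $s_Z$ for every $x$. By minimality the vectors $(s_X(x),-1)$ span $\mathbb R^{n+1}$, so $\phi$ and $\psi\circ\phi$ are affine in $s_Z$.

Conversely, let $(1,s_Z)$ be a basis of the span, and take the base measure $e^{-|s_Z|^2}\nu$ for any probability measure $\nu$ on $\mathcal Z$. Every natural parameter gives a proper density, and Bayes' rule translates the natural parameter. ∎

In particular, any single likelihood has a conjugate prior family, with statistic $(\phi,\psi\circ\phi)$. Restrictions on the form of the likelihood arise once it has parameters to learn.

## 3. Classifying Conjugate Models

We make one assumption about what is learned.

**Definition 3.1 (Free Biases).** A model $\mathcal F$ has *free biases* if, for every $\phi\in\mathcal F$, the set $\{\theta\in\mathbb R^n:\phi+\theta\in\mathcal F\}$ is not Lebesgue null.

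This holds whenever small changes of the biases keep a likelihood inside the model.

### 3.1 Shifts of the Log-Partition Function

Call $v\in\mathbb R^n$ a *shift* if $\Omega+v=\Omega$. By convexity, the shifts form a linear subspace. Our classification uses three notions that depend only on $\mathcal M_X$.

**Definition 3.2.**

- A group $H$ of shifts is *recurrent* if the functions $T_h\psi$, $h\in H$, span a finite-dimensional space.
- A shift $v$ is *polynomial* if $(T_v-1)^a\psi=0$ for some $a\ge1$. We denote the set of polynomial shifts by $P$.
- A vector $v$ is a *Gaussian direction* if $v=0$ or $v\cdot s_X(X)$ is normally distributed under every $\theta\in\Omega$. We denote the set of Gaussian directions by $G$.

Since translations commute, a finite sum of recurrent groups is recurrent.

**Lemma 3.3 (The Shift Lemma).**

(a) *$P$ is a closed subgroup of $\mathbb R^n$ with identity component $G$. In particular, $G$ is a linear subspace and $P/G$ is countable.*

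(b) *There is an integer $D$ such that, for every $\theta\in\Omega$, the function $v\mapsto\psi(\theta+v)$ agrees on $P$ with a polynomial of degree at most $D$.*

(c) *For each nonzero polynomial $p$, the shifts $v$ with $p(T_v)\psi=0$ lie in finitely many cosets of $P$.*

### 3.2 Translates over Arbitrary Sets

When the biases vary, Equation 2.1 says that many translates of one function have affine restrictions to the set $s_Z(\mathcal Z)$. The next theorem describes every situation of this kind.

**Theorem 3.4 (The Translation Theorem).** *Let $\mathcal U$ be a translation-invariant linear space of continuous functions on $\mathbb R^d$, and let $S\subset\mathbb R^d$ be any nonempty set. Then the space of restrictions $\mathcal U|_S$ is finite-dimensional if and only if $S$ is covered by finitely many cosets of a closed subgroup $\Gamma$ for which $\mathcal U|_\Gamma$ is finite-dimensional.*

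The space $\mathcal U$ may itself be infinite-dimensional. This lets us treat all the likelihoods of a model at once.

### 3.3 The Solutions of the Conjugation Equation

We can now state our main result.

**Theorem 3.5 (The Classification Theorem).** *A model $\mathcal F$ with free biases has a conjugate prior family if and only if both of the following hold.*

(i) *The components of the likelihoods $\phi\in\mathcal F$ span a finite-dimensional space.*

(ii) *There are a measurable partition $k\colon\mathcal Z\to\{1,\dots,K\}$, a recurrent group $H$, and finitely many measurable templates $\tau_1,\dots,\tau_J\colon\mathcal Z\to H$, such that every $\phi\in\mathcal F$ has the form*
$$\phi(z)=m_{k(z)}+\tau_j(z)+g(z)\tag{3.1}$$
*for some index $j$, vectors $m_1,\dots,m_K\in\mathbb R^n$, and function $g\colon\mathcal Z\to P$.*

Condition (i) says that the likelihoods have the harmonium form $\theta+Ws(z)$ for a common statistic $s$. Condition (ii) replaces the conjugation equation. The partition and the templates are shared by the entire model, and only $j$, the $m_k$ and $g$ depend on $\phi$.

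For a fixed pair of exponential families we obtain a statement with no hypothesis on a model.

**Corollary 3.6.** *For any $\mathcal M_X$ and $\mathcal M_Z$ there are $k$, $H$ and $\tau_1,\dots,\tau_J$ as above with the following property. For every matrix $W$, either the biases $\theta$ for which $\theta+Ws_Z$ is a likelihood solving Equation 2.1 form a null set, or $Ws_Z$ has the form (3.1).*

*Proof.* Collect the solutions $\theta+Ws_Z$ over all $W$ whose set of biases is not null. If there are any, they form a model with free biases, which has a conjugate prior family by Lemma 2.1. Apply Theorem 3.5. ∎

Gradient-based learning explores a connected model, and typically one that contains a likelihood with no interactions. In that case the templates disappear and the polynomial term is Gaussian.

**Corollary 3.7.** *Let $\mathcal F$ have free biases and be connected in the topology of pointwise convergence. If $\mathcal F$ has a conjugate prior family, then there is a finite partition $k$ such that any $\phi,\phi_0\in\mathcal F$ satisfy*
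$$\phi(z)=\phi_0(z)+m_{k(z)}+g(z)$$
*for some vectors $m_k$ and some $g\colon\mathcal Z\to G$.*

*If $\mathcal F$ contains a constant likelihood, then it has a conjugate prior family if and only if (i) holds and, for one finite measurable partition $k$, every $\phi\in\mathcal F$ has the form*
$$\phi(z)=m_{k(z)}+g(z),\qquad g\colon\mathcal Z\to G.\tag{3.2}$$

*Proof.* Take $k$ from Theorem 3.5 and choose a point $z_k$ in each nonempty cell. For fixed $z$, the class of $\phi(z)-\phi(z_{k(z)})$ in $\mathbb R^n/G$ is continuous in $\phi$. It takes countably many values, by Equation 3.1 and Lemma 3.3(a), so it is constant. This proves the first claim. Taking $\phi_0$ constant gives Equation 3.2, and the converse is a case of Theorem 3.5. ∎

Equation 3.2 describes a mixture of linear Gaussian models. Within a cell, the projection of $s_X(X)$ onto $G$ is sufficient for $z$, and it is normal with fixed covariance and a mean that is affine in $g(z)$. The conjugation parameters can be read from
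$$\psi(\phi(z))=\psi(m)+g(z)\cdot\nabla\psi(m)+\tfrac12\,g(z)\cdot\nabla^2\psi(m)\,g(z),\qquad m=m_{k(z)}.$$

### 3.4 General Prior Families

For smoothly parameterized models, allowing non-exponential priors adds no solutions. This follows from a rank argument of the kind that Dynkin [8] used for sufficient statistics.

**Proposition 3.8.** *Let $\mathcal F=\{\phi_t\}$, where $t$ ranges over a connected open subset of a Euclidean space and $\phi_t(z)$ is continuously differentiable in $t$ for each $z$. Let $\{q_\alpha\}$ be a nonempty family of strictly positive densities on $\mathcal Z$, indexed by a subset of $\mathbb R^b$, with $q_\alpha(z)$ locally Lipschitz in $\alpha$ for each $z$. If this family is closed under Bayes' rule for all likelihoods in $\mathcal F$ and all observations, then $\mathcal F$ also has an exponential conjugate prior family.*

## 4. Example Classifications

In this section we compute $H$ and $P$ for common observable families. The examples also show that no part of Theorem 3.5 can be dropped.

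### 4.1 Mixture Models

Every finite mixture is conjugate [16]. For many families the converse holds.

**Theorem 4.1.** *Suppose that $\Omega$ contains no line, or that $s_X$ is bounded. Then a model with free biases has a conjugate prior family if and only if all its likelihoods are constant on the cells of one finite partition of $\mathcal Z$.*

The first hypothesis covers the gamma, beta, Dirichlet and negative binomial families. The second covers the categorical and von Mises families and Boltzmann machines. In all these cases, if $\mathcal Z$ is connected and the likelihoods are continuous, conjugacy forces $X$ and $Z$ to be independent.

### 4.2 Linear Gaussian Models

Homoscedastic interactions are shown in [16] to be sufficient for conjugacy. Up to a finite mixture, they are also necessary.

**Theorem 4.2.** *Let $\mathcal M_X$ be the multivariate normal family with full, diagonal or isotropic covariance. A model with free biases has a conjugate prior family if and only if (i) holds and the covariances of its likelihoods are constant on the cells of one finite partition of $\mathcal Z$.*

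*Proof.* The cone of precision matrices contains no line, so the shifts are the vectors that change only the precision-weighted mean. These are Gaussian directions. Hence $H\subset P=G$, and the templates can be absorbed into $g$. ∎

### 4.3 Probabilistic Population Codes

For independent Poisson neurons [12] we have $\psi(\theta)=\sum_ie^{\theta_i}$, and the tuning curves are the functions $e^{\phi_i(z)}$.

**Theorem 4.3.** *A Poisson population model with free biases has a conjugate prior family if and only if its tuning curves come from a finite list, up to positive gains that are constant on the cells of one finite partition.*

*Proof.* The whole of $\mathbb R^n$ is recurrent. Since $(T_v-1)^a\psi=\sum_i(e^{v_i}-1)^ae^{\theta_i}$, we have $P=\{0\}$. Condition (ii) is therefore the stated condition, and it implies (i). ∎

Thus the centres and widths of von Mises or Gaussian tuning curves cannot be learned continuously, together with their gains, while a fixed prior family remains exactly conjugate. The Poisson-gamma model $\phi(z)=\theta+\log z$ shows that templates are needed in Equation 3.1.

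### 4.4 Lattice Models

Let $\mathcal X=\mathbb Z$, $s_X(x)=x$ and $\mu_X(x)=e^{-x^2/2}$. This discrete normal family inherits the classical quasi-periodicity of the theta function (see [1]). Completing the square gives
$$\psi(\theta+v)=\psi(\theta)+\theta v+v^2/2,\qquad v\in\mathbb Z.$$
On $\mathcal Z=\mathbb Z$, the likelihoods $\phi(z)=\theta+wz$ with $\theta\in\mathbb R$ and $w\in\mathbb Z$ are therefore all conjugate to the family with statistic $(z,z^2)$. Here $G=\{0\}$, and two likelihoods with different slopes differ by a function with infinitely many values. Hence $P$ cannot be replaced by $G$ in Theorem 3.5.

On a lattice, the degree $D$ can exceed two. Let $X=\sum_{j\ge1}(B_j-B_j')$, where the $B_j$ and $B_j'$ are independent binomial variables with $j^2$ trials and success probability $1/(1+e^j)$. With $\sigma$ the logistic function, the exponential family generated by $X$ satisfies
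$$\psi''(\theta+v)=\sum_{j\in\mathbb Z}(j+v)^2\sigma'(\theta-j),\qquad v\in\mathbb Z.$$
So $(T_1-1)^5\psi=0$, and $\psi$ is quartic along integer shifts.

### 4.5 Constrained Biases

Let $\mathcal M_X$ be the von Mises family, let $\mathcal Z$ be the circle, and let $\phi(z)=\kappa(\cos z,\sin z)$ with $\kappa\ge0$. By rotational symmetry $\psi\circ\phi$ is constant, so the von Mises priors are conjugate for every $\kappa$. This model is not a finite mixture. By Theorem 4.1, the assumption of free biases cannot be removed from the classification.

## 5. Discussion

The Conjugation Theorem tests whether a proposed likelihood is conjugate, and the Classification Theorem determines all models with free biases that pass the test. Their continuously adjustable interactions come from finite mixtures and Gaussian directions. Any further freedom is discrete, and consists of a choice of template or a lattice-valued interaction.

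Two questions remain outside our results. We do not classify models whose biases are confined to a null set, where symmetry provides further solutions. We also give no effective bounds on the number of cells and templates in terms of the dimension of the prior family. The first question now has a practical motivation, because a conjugate model with a new kind of continuously learnable interaction must constrain its biases.

## Appendix A. Classical Results

Besides elementary Gelfand theory and the holomorphic functional calculus, we use the following.

**(A1) Landau** [19, Ch. II]. The Laplace transform of a positive measure on $\mathbb R$ has no analytic continuation across a finite endpoint of its interval of convergence.

**(A2) Marcinkiewicz** [13]. A real random variable with a polynomial cumulant generating function is normal or constant.

**(A3) Rosenlicht** [15]. A nowhere vanishing regular function on a product of two irreducible complex varieties is a product of a function of the first factor and a function of the second.

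**(A4) Gelfand** [9]. If an element $a$ of a complex unital Banach algebra has spectrum $\{1\}$ and $\sup_{l\in\mathbb Z}\|a^l\|<\infty$, then $a=1$.

**(A5) Analytic Nullstellensatz and local parameterization** [10]. Let $I$ be an ideal of holomorphic germs at $\xi_0\in\mathbb C^r$ that contains no power of the maximal ideal. Then there is a nonconstant holomorphic arc through $\xi_0$ along which every germ in $I$ vanishes.

**(A6) Chevalley.** A polynomial image of a complex algebraic set is constructible. An infinite constructible subset of $\mathbb C^2$ contains all but finitely many points of an algebraic curve.

## Appendix B. Proofs

### B.1 Proof of the Shift Lemma

Let $E$ be the linear span of the shifts $v$ that satisfy $p(T_v)\psi=0$ for some nonzero polynomial $p$. Then $P\subset E$. Choose a basis of $E$ among these shifts, and use it to identify $E$ with $\mathbb R^r$.

Translations commute and are invertible, so the $\mathbb Z^r$-translates of $\psi$ span a finite-dimensional complex space. Let $\Psi$ be a column vector listing a basis of this space, with first entry $\psi$. The basis vectors of $E$ act on $\Psi$ by commuting invertible matrices, which have commuting logarithms $A_1,\dots,A_r$. For each $\theta\in\Omega$, the function $v\mapsto\exp(-\sum_iv_iA_i)\Psi(\theta+v)$ is smooth and $\mathbb Z^r$-periodic. Hence
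$$\psi(\theta+v)=\sum_j\sum_{|\alpha|\le D}e^{\lambda_j\cdot v}v^\alpha b_{j\alpha}(\theta,v),\qquad v\in E.$$
Here $D$ and the finitely many $\lambda_j\in\mathbb C^r$ do not depend on $\theta$, and the $b_{j\alpha}$ are smooth and periodic in $v$. After merging terms, the $\lambda_j$ are distinct modulo $2\pi i\mathbb Z^r$. The periodic coefficients are then unique, because for fixed $v$ the functions $l\mapsto e^{\lambda_j\cdot(v+l)}(v+l)^\alpha$ are linearly independent on $\mathbb Z^r$.

Expanding the $b_{j\alpha}$ in Fourier series gives
$$\psi(\theta+v)=\sum_{\lambda\in\Lambda}e^{\lambda\cdot v}R_\lambda(\theta,v),\qquad\Lambda\subset\bigcup_j(\lambda_j+2\pi i\mathbb Z^r).\tag{B.1}$$
The $R_\lambda(\theta,\cdot)$ are polynomials of degree at most $D$ with absolutely summable coefficients. We keep in $\Lambda$ only those $\lambda$ for which $R_\lambda$ is nonzero for some $\theta$. By the uniqueness above and the uniqueness of Fourier coefficients, a series of this type vanishes only if each term does.

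For $w\in E$, applying $p(T_w)$ termwise gives another series of this type, and multiplies the top-degree part of $R_\lambda$ by $p(e^{\lambda\cdot w})$. Therefore
$$p(T_w)\psi=0\quad\Longrightarrow\quad p(e^{\lambda\cdot w})=0\ \text{ for all }\lambda\in\Lambda.\tag{B.2}$$
Also, if $e^{\lambda\cdot w}=1$ for all $\lambda\in\Lambda$, then $(T_w-1)^{D+1}$ annihilates every term. Thus
$$P=\{w\in E:e^{\lambda\cdot w}=1\text{ for all }\lambda\in\Lambda\},$$
which is a closed subgroup. Part (b) now follows from Equation B.1.

The set $\Lambda$ lies in a finitely generated abelian group, so some finite subset $\Lambda_0$ generates the same group as $\Lambda$. The numbers $e^{\lambda\cdot w}$, $\lambda\in\Lambda_0$, determine $w$ modulo $P$. By Equation B.2 they take finitely many values when $p(T_w)\psi=0$. This proves (c).

Finally, the identity component of $P$ consists of those $v$ with $\mathbb Rv\subset P$. For such $v$, the cumulant generating function $t\mapsto\psi(\theta+tv)-\psi(\theta)$ is a polynomial by (b), so $v\in G$ by (A2). Conversely, if $v\in G$, this function is finite and quadratic on $\mathbb R$ for every $\theta\in\Omega$. The open set $\Omega+\mathbb Rv$ then lies in $\Omega$, and $\mathbb Rv\subset P$. This proves (a). ∎

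### B.2 Thick Sets

A nonempty subset $S$ of a real affine space $A$ is *thick in $A$* if it is not covered by finitely many proper affine subspaces of $A$. We use four elementary facts.

- Every nonempty subset of $\mathbb R^d$ is a finite union of sets that are thick in their affine hulls, by induction on dimension.
- In any finite partition of a set thick in $A$, some part is thick in $A$.
- An affine image of a set thick in $A$ is thick in the image of $A$.
- A nonconstant real- or complex-valued affine function on $A$ takes infinitely many values on a set thick in $A$.

For a finitely supported $c\colon S\to\mathbb C$, write $F_c(\xi)=\sum_sc(s)e^{\xi\cdot s}$.

**Lemma B.1.** *Let $S$ be thick in $\mathbb R^r$, and let $\mathcal C$ be a subspace of finite codimension in the finitely supported functions $S\to\mathbb C$. At every $\xi_0\in\mathbb C^r$, the ideal of germs generated by $\{F_c:c\in\mathcal C\}$ contains a power of the maximal ideal. In particular, the common zeros of these functions have no accumulation point.*

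*Proof.* Suppose otherwise. By (A5) there is a nonconstant holomorphic arc $\xi(t)$, $|t|<1$, with $\xi(0)=\xi_0$, such that each $F_c(\xi(t))$ with $c\in\mathcal C$ vanishes near $t=0$, and hence for all $t$. So the functions $t\mapsto e^{\xi(t)\cdot s}$, $s\in S$, span a finite-dimensional complex space $B$. The functions $a_s(t)=(\xi(t)-\xi_0)\cdot s$ span a finite-dimensional complex space $A$.

The set
$$Y=\{(a,b)\in A\times B:\ a(0)=0,\ b(0)=1,\ b'=a'b\}$$
is algebraic. It contains every pair $(a_s,e^{a_s})$, and $b=e^a$ on it. Choose $t_1$ with $\xi(t_1)\ne\xi_0$. The image of $Y$ under $(a,b)\mapsto(a(t_1),b(t_1))$ lies in the graph of the exponential function. That function is not algebraic, so by (A6) the image is finite. Hence $(\xi(t_1)-\xi_0)\cdot s$ takes finitely many values on $S$, which contradicts thickness. ∎

### B.3 Proof of the Translation Theorem

Sufficiency follows from translation invariance. For necessity we may take $\mathcal U$ to be a complex vector space. By invariance, $\sum_ic_iu(s_i)=0$ for all $u\in\mathcal U$ if and only if $\sum_ic_iT_{s_i}=0$ on $\mathcal U$. So, for every set $S$,
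$$\dim\mathcal U|_S=\dim\operatorname{span}\{T_s:s\in S\},\tag{B.3}$$
where the translations are regarded as operators on $\mathcal U$.

Consequently, the subgroups $\Gamma$ with $\dim\mathcal U|_\Gamma<\infty$ are preserved under finite sums. By continuity they are also preserved under closure. We may therefore treat each thick piece of $S$ separately, and need not produce a closed group. After translating the piece and restricting $\mathcal U$ to its span, we may assume that $S$ is thick in $\mathbb R^r$, that $r\ge1$, and that $\mathcal U\ne0$.

**Step 1: Translations are bounded operators.** For a unit vector $\ell$, choose more than $\dim\mathcal U|_S$ points of $S$ with distinct values of $\ell\cdot s$. Their translations are linearly dependent. Solving for the term with the largest $\ell\cdot s$ among those with nonzero coefficient gives a relation
$$u(v)=\sum_jc_ju(v-h_j)\quad\text{for all }u\in\mathcal U,\ v\in\mathbb R^r,\qquad\text{with }\ell\cdot h_j>0.$$
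By compactness of the sphere, there are finitely many such relations and a $\delta>0$ such that, for every unit $\ell$, one of the relations has $\ell\cdot h_j\ge2\delta$ for all $j$. Taking $\ell=v/|v|$, we get $|v-h_j|\le|v|-\delta$ whenever $|v|$ exceeds a constant $R_0$.

Put $M_u(R)=\sup_{|v|\le R}|u(v)|$. It follows that $M_u(R+\delta)\le C_0M_u(R)$ for $R\ge R_0$, with $C_0$ independent of $u$. So $\|u\|=M_u(R_0)$ is a norm on $\mathcal U$, and
$$\|T_v\|\le Ce^{C|v|}\tag{B.4}$$
for some $C$. Let $\mathcal A$ be the completion of the span of all $T_v$ in the operator norm. It is a commutative unital Banach algebra.

**Step 2: Construction of $\Gamma$.** Let $\omega$ be a character of $\mathcal A$. The map $v\mapsto\log|\omega(T_v)|$ is additive, so by Equation B.4 it equals $a_\omega\cdot v$ for a vector with $|a_\omega|\le C$.

Say that a kernel has *finite rank* if it is a finite sum of products of functions of its separate arguments. By Equation B.3, the kernel $\kappa(\omega,s)=\omega(T_s)$, $s\in S$, has finite rank. So does $\kappa\bar\kappa=e^{2a_\omega\cdot s}$. The points $2a_\omega$ are thus common zeros of the $F_c$ for a space of $c$ of finite codimension. They form a bounded set, which is finite by Lemma B.1. It follows that
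$$1/\kappa(\omega,s)=\overline{\kappa(\omega,s)}\,e^{-2a_\omega\cdot s}$$
also has finite rank.

Write $\kappa=x(\omega)\cdot y(s)$ and $1/\kappa=x'(\omega)\cdot y'(s)$ with finite-dimensional complex vectors. Let $V_1$ and $V_2$ be the Zariski closures of the ranges of $(x,x')$ and $(y,y')$. The identity $(x\cdot y)(x'\cdot y')=1$ extends to $V_1\times V_2$. By (A3), $x\cdot y$ factors on each product of irreducible components. We may therefore partition the characters, and also $S$, into finitely many blocks, so that on each product of blocks $\kappa$ is a function of $\omega$ times a function of $s$.

Let $\Gamma$ be the group generated by the differences $s-s'$ of points in a common block of $S$. Then finitely many cosets of $\Gamma$ cover $S$. Since $\omega(T_{s-s'})=\kappa(\omega,s)/\kappa(\omega,s')$, the homomorphism $h\mapsto\omega(T_h)$ on $\Gamma$ depends only on the block of $\omega$. Some block $S_0$ of $S$ is thick in $\mathbb R^r$, so $\Gamma$ spans $\mathbb R^r$. It remains to show that the $T_h$, $h\in\Gamma$, span a finite-dimensional space.

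**Step 3: Logarithms.** The characters induce finitely many distinct homomorphisms on $\Gamma$. Choose a finite linear combination of the $T_h$, $h\in\Gamma$, on which they take distinct values. Its spectrum is finite, and its spectral idempotents split $\mathcal A$ into a finite direct sum of Banach algebras. It suffices to treat one summand, and we keep the notation $T_v$ for the components in it. Now each $T_h$ with $h\in\Gamma$ has a one-point spectrum.

Choose a basis $h_1,\dots,h_r\in\Gamma$ of $\mathbb R^r$ and use it for coordinates. Write $T_{h_i}=\exp(\beta_i+N_i)$ with $\beta_i\in\mathbb C$ and $N_i$ quasinilpotent. The map
$$Q_v=T_v\exp\Big(-\sum_iv_i(\beta_i+N_i)\Big)$$
is a locally bounded homomorphism that is trivial on $\mathbb Z^r$, so it is bounded. For $h\in\Gamma$, the element $Q_h$ has bounded integer powers and a one-point spectrum, which must lie on the unit circle. By (A4) it is a scalar. Thus
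$$T_h=\gamma(h)\exp(h\cdot N),\qquad h\in\Gamma,\tag{B.5}$$
where $\gamma(h)$ is a nonzero scalar and $N=(N_1,\dots,N_r)$.

**Step 4: Nilpotence.** Fix $s_0\in S_0$. By Equation B.5, for $s\in S_0$ the element $\exp(s\cdot N)$ is a scalar multiple of $T_sT_{-s_0}\exp(s_0\cdot N)$. These elements span a finite-dimensional space. So the finitely supported $c\colon S_0\to\mathbb C$ with $\sum_sc(s)\exp(s\cdot N)=0$ form a subspace $\mathcal C$ of finite codimension.

The $N_i$ commute and are quasinilpotent, so $\|N^\alpha\|\le C_\varepsilon\varepsilon^{|\alpha|}$ for every $\varepsilon>0$. Substituting $N$ into power series is therefore a homomorphism on the ring of holomorphic germs at $0$. It annihilates $F_c$ for every $c\in\mathcal C$, so by Lemma B.1 it annihilates all monomials of sufficiently high degree. By Equation B.5, every $T_h$ with $h\in\Gamma$ lies in the span of finitely many monomials in $N$. ∎

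### B.4 Proof of the Classification Theorem

To apply the Translation Theorem, we must show that $\psi$ is defined on the relevant affine spaces.

**Lemma B.2.** *Let $S\subset\Omega$ be thick in an affine space $A$ with direction space $L$. If the germs at $0$ of the functions $\psi(\cdot+s)$, $s\in S$, span a finite-dimensional space, then $\Omega+L=\Omega$.*

*Proof.* Replace $S$ by a subset thick in $A$ whose germs span a space of least dimension. Then every subset of $S$ that is thick in $A$ contains a *basis*, meaning points $s_1,\dots,s_a$ whose germs form a basis of the span.

Let $O=\bigcap_{s\in S}(\Omega-s)$. We claim that every basis satisfies
$$O=\bigcap_{j=1}^a(\Omega-s_j).\tag{B.6}$$
Let $\theta$ lie in the right-hand side, which is open, convex and contains $0$, and let $s\in S$. There are constants $c_j$ such that, for small $t$,
$$e^{\psi(s+t\theta)}=\exp\sum_jc_j\psi(s_j+t\theta).$$
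The left side is the Laplace transform of a positive measure, and the right side is analytic on a neighbourhood of $[0,1]$. By (A1), $\psi(s+\theta)<\infty$. As $\theta$ ranges over an open set, $s+\theta\in\Omega$. This proves Equation B.6, and shows that $O$ is open.

Suppose that $L\not\subset O$, and let $v\ne0$ be a point of $L\setminus O$ of least norm. Consider any $s\in S$ with $s+v\notin\Omega$. The set $\Omega\cap A$ is convex and open in $A$, so some hyperplane of $A$ through $s+v$ misses it. It also contains the open ball in $A$ with centre $s$ and radius $|v|$, so this hyperplane is tangent to the ball. Hence
$$v\cdot(s+v)=\sup_{y\in\Omega\cap A}v\cdot y.$$
The right side does not depend on $s$, so all such $s$ lie in one hyperplane of $A$. The remaining points of $S$ form a thick set, and so contain a basis. Equation B.6 then gives $v\in O$, a contradiction.

Thus $\Omega$ contains a translate of $L$. Being open and convex, it is invariant under $L$. ∎

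**Necessity.** By Lemma 2.1, condition (i) holds, and there is a statistic $s_Z\colon\mathcal Z\to\mathbb R^d$ such that every $\phi\in\mathcal F$ has the form $\theta_\phi+W_\phi s_Z$, with $\psi\circ\phi$ affine in $s_Z$. Put $S=s_Z(\mathcal Z)$.

Take any affine dependence among finitely many points $s_i\in S$, so that $\sum_ic_i=0$ and $\sum_ic_is_i=0$. Because the biases are free,
$$\sum_ic_i\psi(\theta+W_\phi s_i)=0\tag{B.7}$$
holds for a non-null set of $\theta$. The left side is real analytic on the convex open set where all its arguments lie in $\Omega$. It therefore vanishes on that entire set.

Split $S$ into finitely many pieces $S_a$, each thick in an affine space with direction space $L_a$. By Equation B.7, the germs at $0$ of $\psi(\cdot+\theta_\phi+W_\phi s)$, $s\in S_a$, span a space of dimension at most $d+1$. Lemma B.2 gives $\Omega+W_\phi L_a=\Omega$. With $L=\sum_aL_a$, every vector in $W_\phi L$ is thus a shift.

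Let $\mathcal U$ be the span of the functions
$$v\mapsto\psi(\theta+W_\phi v)\quad\text{on }L,\qquad\theta\in\Omega,\ \phi\in\mathcal F.$$
This space is translation invariant. Choose a point $y_a\in S_a$ for each $a$. By Equation B.7, each $u\in\mathcal U$ respects all affine dependences on $S_a-y_a$, so it is affine on that set. Hence $\mathcal U$ has a finite-dimensional restriction to $\bigcup_a(S_a-y_a)$. Theorem 3.4 yields a closed subgroup $\Gamma\subset L$ with $\dim\mathcal U|_\Gamma<\infty$, and distinct cosets $\sigma_1+\Gamma,\dots,\sigma_K+\Gamma$ that cover $S$. Define measurable functions $k$ and $h$ by
$$s_Z(z)=\sigma_{k(z)}+h(z),\qquad h(z)\in\Gamma.$$

By Equation B.3, the translations by $\Gamma$ span a finite-dimensional space of operators on $\mathcal U$. Any relation $\sum_ic_iT_{h_i}=0$ among them implies $\sum_ic_iT_{W_\phi h_i}\psi=0$ for every $\phi\in\mathcal F$. This has two consequences. First, each group $W_\phi\Gamma$ is recurrent. Second, each $h\in\Gamma$ has a nonzero polynomial $p_h$, independent of $\phi$, with $p_h(T_{W_\phi h})\psi=0$.

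A closed subgroup of a Euclidean space is a product of a vector space and a lattice, so finitely many elements $h_1,\dots,h_b$ generate a dense subgroup of $\Gamma$. By Lemma 3.3(c), the tuple $(W_\phi h_1,\dots,W_\phi h_b)$ takes finitely many values modulo $P$ as $\phi$ ranges over $\mathcal F$. Choose matrices $W_1,\dots,W_J$ among the $W_\phi$ that represent these values. Since $P$ is a closed group, each $\phi$ has an index $j$ with $(W_\phi-W_j)\Gamma\subset P$. Then
$$\phi(z)=\underbrace{\theta_\phi+W_\phi\sigma_{k(z)}}_{m_{k(z)}}+\underbrace{W_jh(z)}_{\tau_j(z)}+\underbrace{(W_\phi-W_j)h(z)}_{g(z)}.$$
This is Equation 3.1, with the recurrent group $H=\sum_jW_j\Gamma$.

**Sufficiency.** Let $V_0$ be the span of the cell indicators, the components of the templates, and the components of the likelihoods. By (i) it is finite-dimensional. It contains the constants and the components of every $g$ in Equation 3.1.

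Since $H$ is recurrent, there are finitely many $h_a\in H$ and functions $e_a\colon H\to\mathbb R$ such that $T_h\psi=\sum_ae_a(h)T_{h_a}\psi$ for all $h\in H$. Also $m_{k(z)}\in\Omega$, because $H$ and $P$ consist of shifts. Therefore
$$\psi(\phi(z))=\sum_ae_a(\tau_j(z))\,\psi\big(m_{k(z)}+h_a+g(z)\big).$$
By Lemma 3.3(b), on each cell the last factor is a polynomial of degree at most $D$ in $g(z)$. So $\psi\circ\phi$ lies in the span of the products of one function $e_a\circ\tau_j$ with $D+1$ elements of $V_0$. This span is finite-dimensional and does not depend on $\phi$. Lemma 2.1 completes the proof. ∎

### B.5 Proof of Proposition 3.8

Fix $z_0$ and put $l_{x,t}(z)=\log f_{\phi_t}(x\mid z)-\log f_{\phi_t}(x\mid z_0)$. Let $V_1$ be the span, as functions of $z$, of all first partial derivatives of $l_{x,t}$ in $t$, over all $x$ and $t$.

Suppose that $\dim V_1>b$. Choose $b+1$ independent derivatives, taken at pairs $(x_j,t_j)$, and points $z_1,\dots,z_{b+1}$ at which their matrix of values is invertible. Update one prior successively by the $b+1$ observations $x_j$ with likelihoods $\phi_{t_j}$, and let each $t_j$ vary in the chosen coordinate. By the inverse function theorem, the vectors
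$$\big(\log q(z_a)-\log q(z_0)\big)_{a=1}^{b+1}$$
of the resulting posteriors $q$ fill an open subset of $\mathbb R^{b+1}$. But they lie in a locally Lipschitz image of a subset of $\mathbb R^b$, which is null. Hence $\dim V_1\le b$.

Fix $t_0$. Integrating along a path gives $l_{x,t}-l_{x,t_0}\in V_1$. So every function $s_X(x)\cdot\phi_t-\psi\circ\phi_t$ lies in the span of $V_1$, the constants, the components of $\phi_{t_0}$, and $\psi\circ\phi_{t_0}$. By minimality of $s_X$, so do $\psi\circ\phi_t$ and the components of $\phi_t$. Apply Lemma 2.1. ∎

### B.6 Proof of Theorem 4.1

By Theorem 3.5 it suffices to show that no nonzero shift $v$ satisfies $p(T_v)\psi=0$ with $p\ne0$, since then $H=P=\{0\}$. If $\Omega$ contains no line, there are no nonzero shifts.

Suppose that $s_X$ is bounded and that such a $v$ exists. Fix $\theta\in\Omega$ and consider
$$\delta_j=\psi(\theta+(j+1)v)-\psi(\theta+jv),\qquad j\in\mathbb Z.$$
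This sequence is bounded because $\nabla\psi$ is, and it satisfies a linear recurrence. It is therefore a finite linear combination of sequences $\zeta^j$ with $|\zeta|=1$, and so returns arbitrarily close to $\delta_0$ for arbitrarily large $j$. But strict convexity gives $\delta_j\ge\delta_1>\delta_0$ for $j\ge1$, a contradiction. ∎
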